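\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dist}{\operatorname{dist}}

\title{Recovering Hidden Components of Low Dimension Rate\\ from a Single Generic Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sensor often records the sum of several hidden signals, none of which is ever observed alone. We prove that the noiseless sum determines these signals when their dimension rate, a count of degrees of freedom per time step, is smaller than the number of channels. The result holds for generic observation functions, and for sources whose states have no atoms, do not repeat, and cannot be split in time. The sources may be stochastic, fractal and mutually dependent, provided that on finite windows their joint law has the same null sets as the product of their laws. Every decomposition of the recording with this last property is a regrouping of the true components, up to deterministic offsets. Thus the number of sources, their dynamics and their waveforms need not be known, even with one channel. The threshold cannot be raised. Below half of the threshold, for independent sources with singular transitions, we construct a composite diffusion operator whose spectral decomposition yields the components. For lag maps of bi-Lipschitz systems in the same range, we give a finite-sample algorithm that tolerates small bounded noise. We apply the main result to a wave-shape model of the fetal ECG.
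\end{abstract}

\section{Introduction}
In many measurements there are more sources than sensors. An electrode on the abdomen of a pregnant woman, for example, records two hearts at once. The two signals overlap in time and in frequency, their rates fluctuate, and their waveforms are unknown. Before designing a separation method for such data, one would like to know whether the recording determines its components at all.

Much of the theory of blind source separation concerns invertible mixtures, which have at least as many channels as sources. This is so for independent component analysis \cite{comon} and for nonlinear versions of it \cite{levin,schell}. With one channel, guarantees typically rest on disjoint spectra \cite{davies}, on slowly varying and separated frequencies \cite{chen}, or on a known model for each source \cite{hegde,stotz}.

Manifold learning suggests a different route. Building on alternating diffusion \cite{lederman}, Shnitzer, Ben-Chen, Guibas, Talmon and Wu \cite{shnitzer} introduced composite diffusion operators that compare two views of the same data. In their application to the fetal electrocardiogram (ECG), the short windows of a recording form a set
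\begin{equation}\label{eq:sum}
\mathcal{E}=\mathcal{M}\oplus\mathcal{F},
\end{equation}
the sum of a maternal manifold and a fetal manifold. Their analysis assumes that the summands are orthogonal and independent, and that a second lead sees the same maternal signal. Its conclusion concerns the support of eigenfunctions, and does not give the two waveforms. They point out that orthogonality may fail when beats overlap, and that there is no generally reliable method for one or two channels. This raises the question of whether a sum such as \eqref{eq:sum} can be taken apart using only the sum itself.

Delay embedding theorems answer the corresponding question for a known model. For a generic observation function, a window of $p$ samples determines the state of a $d$-dimensional system if $p>2d$ \cite{takens,syc}, and determines it almost surely if $p>d$ \cite{bgs}. These theorems do not exclude a second, different, collection of sources that produces the same data.

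In this paper, we show that generically, blind separation is possible up to the same dimension count. We consider sources with non-atomic, non-repeating states that cannot be split in time. Our main result, Theorem~\ref{thm:main}, assumes that their total dimension rate is smaller than the number of channels. It states that, for generic observation functions, every decomposition of the recording into quasi-independent summands is a regrouping of the true components, up to deterministic offsets. Quasi-independence only requires the joint law to have the same null sets as the product law. No smoothness, dimension bound or dynamics is imposed on the competing summands. For deterministic sources and one channel, the rate condition is $p>d$. The theorem also covers sources that keep receiving random input, and its threshold is sharp (Proposition~\ref{prop:sharp}).

Below half of the threshold, we give two constructions. For independent sources with singular transitions, we create a second view by adding two recordings, and compute the spectral decomposition of the resulting composite operator (Theorem~\ref{thm:operator}). For lag maps of bi-Lipschitz systems, we recover the components from finitely many noisy windows (Theorem~\ref{thm:discrete}).

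Finally, we return to the fetal ECG. In a noiseless model with generic wave shapes and random beat times, one sufficiently finely sampled lead determines the maternal and the fetal signal, including during overlapping beats (Corollary~\ref{cor:ecg}).

\section{Problem formulation}\label{sec:formulation}
Time ranges over an interval $\I\subset\Z$, finite or infinite. A \emph{window} is a finite subinterval of $\I$. For $k\in[K]=\{1,\dots,K\}$, the $k$-th \emph{source} is a random sequence of \emph{states} $z_k(t)$ in a compact set $\cZ_k\subset\R^{n_k}$. We observe $L\ge1$ channels,
\begin{equation}\label{eq:model}
s(t)=\sum_{k=1}^K s_k(t)\in\R^L,\qquad s_k(t)=h_k(z_k(t)),
\end{equation}
where the observation functions $h_k:\cZ_k\to\R^L$ are Lipschitz. The sequences $s_k$ are the \emph{hidden components}. We write $\mu_W$ for the law of $z=(z_1,\dots,z_K)$ on a window $W$. Throughout, $\dim$ denotes the upper box-counting dimension.

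Genericity is understood as in \cite{syc,bgs}. Let $\cP$ be the space of tuples $q=(q_k)$ of polynomial maps $q_k:\R^{n_k}\to\R^L$ of degree at most $D$. A property holds for \emph{generic} $h$ if there is $D_0$ such that, for all $D\ge D_0$ and all Lipschitz $h^0=(h_k^0)$, it holds for $h=h^0+q$ with Lebesgue almost every $q\in\cP$.

Since any signal is a sum in many ways, we must say what counts as a decomposition.

\begin{definition}
Random sequences $u_1,\dots,u_M$ are \emph{quasi-independent} if, on every window, their joint law and the product of their laws have the same null sets.
\end{definition}

Equivalently, their restrictions to any window become independent after an equivalent change of the probability measure. Strong correlations are allowed, but exact constraints between the sequences are not. We make two assumptions on each source.
\begin{enumerate}
\item[(A1)] The law of $z_k(t)$ has no atoms, and $z_k(t)\neq z_k(t')$ almost surely (a.s.) for $t\ne t'$.
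\item[(A2)] There is no partition of $\I$ into two nonempty sets such that the two restrictions of $z_k$ are quasi-independent.
\end{enumerate}
Assumption (A2) excludes a source that consists of two unrelated sources, active at different times. Given (A1), it holds if, for each $t$, the state $z_k(t+1)$ equals some function of $z_k(t)$ with positive probability.

Our goal is to recover $K$ and the sequences $s_k$, given only $s$ and its law.

\section{Blind separation with generic observation functions}\label{sec:theory}
Subsection~\ref{sub:rate} defines the dimension rate, Subsection~\ref{sub:main} contains the main theorem, and Subsection~\ref{sub:operator} introduces the composite operator.

\subsection{Preliminaries -- the dimension rate}\label{sub:rate}
We describe the sources by parameters, each of which acts for a limited time. A typical parameter specifies a single heart beat.

\begin{definition}\label{def:rate}
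A \emph{chart} on a window $W$ consists of the following.
\begin{enumerate}
\item Finitely many Euclidean \emph{parameters} $\theta_j$. Each has an owner $k(j)\in[K]$, a \emph{lifetime} $B_j$, which is a nonempty window, and an integer \emph{defect} $e_j\ge0$.
\item A nonempty compact set $\Theta$ of values of $\theta=(\theta_j)$.
\item Maps $F_{k,t}:\Theta\to\cZ_k$, for $t\in W$, such that $F_{k,t}(\theta)$ is a Lipschitz function of the parameters with $k(j)=k$ and $t\in B_j$.
\end{enumerate}
We call $F_{k(j),t}(\theta)$, $t\in B_j\cap W$, the \emph{states of the parameter} $j$. We require that any $e_j+1$ of them determine $\theta_j$ up to countably many possibilities. For a set $J$ of parameters, let $\Theta_J$ be the projection of $\Theta$ to these parameters, and put
\[
\kappa(J)=\dim\Theta_J+2L\sum_{j\in J}e_j,\qquad \kappa(\emptyset)=\dim\Theta_\emptyset=0 .
\]
The sources have \emph{dimension rate at most} $\rho$ if there is $\Lambda$ with the following property. For every window $W$, the restriction $z|_W$ a.s.\ lies in the image of one of countably many charts, each satisfying $|B_j|\le\Lambda$ and
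\begin{equation}\label{eq:rate}
\kappa(\{j: B_j\subset A\})\le\rho|A|\quad\text{for all finite intervals }A\subset\Z .
\end{equation}
\end{definition}

When the defects vanish, $\rho$ bounds the number of degrees of freedom per time step, like the rate of innovation of \cite{vetterli}. This is the case in both examples below. Positive defects are needed only in Section~\ref{sec:ecg}.

\begin{proposition}\label{prop:examples}
\begin{enumerate}
\item[(a)] \emph{(Dynamical systems with resets.)} Let $T_k:\cZ_k\to\cZ_k$ be Lipschitz and countable-to-one, let $d_k=\dim\cZ_k$, and let $p_k$ be positive integers. Suppose that, for each $k$, a.s.\ $\I$ can be divided into intervals of at least $p_k$ points, within which $z_k(t+1)=T_kz_k(t)$. Then the dimension rate is at most $\sum_k d_k/p_k$.
\item[(b)] \emph{(Sensors with memory.)} Let $\xi_k$ be random sequences on $\I=\Z$ whose blocks of length $i$ a.s.\ lie in compact Euclidean sets $\mathcal{Y}_{k,i}$. Let $\rho>\sum_k\limsup_{i}\dim\mathcal{Y}_{k,i}/i$. Then, for all sufficiently large $b$, the sources $z_k(t)=(\xi_k(t-b),\dots,\xi_k(t))$ have dimension rate at most $\rho$.
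\end{enumerate}
\end{proposition}
See Appendix~\ref{app:examples} for the proof. In (a), the reset times and the new states may have any law. Without resets and with $|\I|=p$, we obtain the lag map of length $p$, and the rate is at most $\sum_kd_k/p$. In (b) there is no dynamical law, and the upper limits are mean box dimensions in the sense of \cite{gutman}.

\subsection{Uniqueness of the hidden components}\label{sub:main}

\begin{theorem}\label{thm:main}
Suppose that the sources satisfy (A1) and (A2), and have dimension rate at most $\rho<L$. There is an integer $\ell$, depending only on $\rho$, $\Lambda$ and $L$, such that the following holds for generic $h$.
\begin{enumerate}
\item[(i)] Each state $z_k(t)$ is a.s.\ a Borel function of the samples $s(t')$, $|t'-t|\le2\ell$.
\item[(ii)] Let $s=u_1+\dots+u_M$, where $u_1,\dots,u_M$ are arbitrary quasi-independent random sequences in $\R^L$, possibly on an enlarged probability space. Then there are deterministic sequences $c_i$ and a deterministic partition of $[K]$ into sets $I_1,\dots,I_M$, some of which may be empty, such that a.s.
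\begin{equation}\label{eq:regroup}
u_i(t)=c_i(t)+\sum_{k\in I_i}s_k(t)\qquad\text{for all $i$ and $t$}.
\end{equation}
For $k\in I_i$, the state $z_k(t)$ is a.s.\ a Borel function of $u_i(t')$, $|t'-t|\le2\ell$.
\end{enumerate}
\end{theorem}
The proof is in Appendices~\ref{app:lemmas} and~\ref{app:main}. The exceptional set of observation functions depends on the law of the sources, but not on the competing decomposition.

\begin{corollary}\label{cor:blind}
Suppose in addition that $z_1,\dots,z_K$ are quasi-independent. Then, for generic $h$, the law of $s$ determines $K$. It also determines, up to order, the maps that take $s$ to the centered components $s_k-\E s_k$.
\end{corollary}
\begin{proof}
Apply (ii) with $u_i=s_i$. A state of $z_k$ is not a function of a window of $z_i$ for $i\neq k$, so $I_i=\{i\}$. In particular, no $s_i$ is deterministic. Now consider any quasi-independent, non-deterministic sequences $u_1,\dots,u_M$ whose sum has the law of $s$. Draw $z$ from its conditional law given that $s=\sum_iu_i$. By (ii), all the sets $I_i$ are nonempty. Hence $M\le K$, and if $M=K$ then each $I_i$ is a singleton. Thus $K$ is the largest possible $M$, and every decomposition attaining it gives the same centered components as functions of the sum.
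\end{proof}

If $\I=\Z$ and $s$ is stationary and ergodic, then one infinite recording determines the law of $s$, and hence its own centered components.

The idea of the proof is as follows. Suppose that $s=u+v$. We draw $n$ copies of each summand and form the $n\times n$ array of recordings $u_a+v_b$. It satisfies $(n-1)^2L$ linear equations per time step, while the states behind it have only about $n^2\rho$ degrees of freedom per time step. For large $n$ this is generically impossible, unless states repeat along the rows or along the columns. Each state is therefore attached to one of the summands, up to a countable ambiguity. A second dimension count, in which one summand is resampled, removes this ambiguity.

At the threshold, recovery can fail even for an observer who knows the model.

\begin{proposition}\label{prop:sharp}
Let $d_k\ge1$ and $p_k\ge2$ be integers with $\sum_kd_k/p_k\ge L$. There are independent stationary sources on tori of dimensions $d_k$, as in Proposition~\ref{prop:examples}(a) and satisfying (A1) and (A2), such that for no smooth $h$ is $z$ a.s.\ a function of $s$. If $d_k<Lp_k$ for all $k$, then for generic smooth $h$ the tuple $(s_1,\dots,s_K)$ is not a.s.\ a function of $s$ either.
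\end{proposition}
The construction is in Appendix~\ref{app:sharp}.

\subsection{A composite operator in a single view setting}\label{sub:operator}
The operators of \cite{shnitzer} compose a forward and a backward step, and need two views. Here we produce the second view from the data. Let $\lambda$ be the law of $s$, let $s'$ be an independent copy of $s$, and take $s+s'$ as the second view. Define the mutually adjoint operators
\[
Qf(b)=\E\left[f(s)\mid s+s'=b\right],\qquad Pg(a)=\E\, g(a+s'),
\]
and their composition $R=PQ$ on $L^2(\lambda)$. For finite $\I$, these have kernel versions. Let $k_\epsilon(\cdot,b)$ be the Gaussian density with mean $b$ and covariance $\epsilon^2\mathrm{I}$, and set
\begin{align*}
Q_\epsilon f(b)&=\frac{\iint k_\epsilon(b,a+a')f(a)\,d\lambda(a)\,d\lambda(a')}{\iint k_\epsilon(b,a+a')\,d\lambda(a)\,d\lambda(a')},\\
P_\epsilon g(a)&=\iint k_\epsilon(b,a+a')g(b)\,db\,d\lambda(a').
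\end{align*}

We say that the sources have \emph{singular transitions} if the law of each pair $(z_k(t),z_k(t+1))$ is singular with respect to the product of its marginals. This implies (A2). It holds in Proposition~\ref{prop:examples}(a) under (A1) if there are no resets, and in (b) if $b\ge1$ and the $\xi_k(t)$ have no atoms. Let $\mu_k$ be the law of the whole sequence $z_k$. Let $E_k$ be the projection of $L^2(\mu_k)$ onto the constants, and let $L^2_0(\mu_k)$ be its kernel.

\begin{theorem}\label{thm:operator}
Suppose that the sources are independent, satisfy (A1), have singular transitions, and have dimension rate at most $\rho<L/2$. For generic $h$, the map $z\mapsto s$ identifies $L^2(\lambda)$ with $\bigotimes_kL^2(\mu_k)$, and
\begin{equation}\label{eq:R}
R=\bigotimes_{k=1}^K\frac{\mathrm{Id}+E_k}{2}.
\end{equation}
Consequently:
\begin{enumerate}
\item[(i)] The spectrum of $R$ is $\{1,2^{-1},\dots,2^{-K}\}$, and the eigenspace of $1/2$ is $\mathcal{H}=\bigoplus_kL^2_0(\mu_k)$.
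\item[(ii)] A bounded $f\in\mathcal{H}$ lies in a single summand if and only if $f^2-\E f^2\in\mathcal{H}$.
\item[(iii)] The orthogonal projection of $s(t)$ onto the $k$-th summand is $s_k(t)-\E s_k(t)$.
\end{enumerate}
If $\I$ is finite, then $P_\epsilon Q_\epsilon\to R$ strongly as $\epsilon\to0$.
\end{theorem}
The proof is in Appendix~\ref{app:operator}. The smallest eigenvalue counts the sources, (ii) identifies the summands, and (iii) returns the waveforms. No orthogonality between the summands of \eqref{eq:sum} is involved.

\section{Discrete setting for data analysis}\label{sec:discrete}
We now consider finitely many noisy windows in the lag map setting. Let $\I=\{0,\dots,p-1\}$, and let $T_k:\cZ_k\to\cZ_k$ be bi-Lipschitz onto its image. On $\mathcal{X}=\prod_k\cZ_k$, define
\[
\Phi_k(x_k)=\big(h_k(T_k^tx_k)\big)_{t\in\I},\qquad \Phi(x)=\sum_k\Phi_k(x_k),\qquad \mathcal{E}=\Phi(\mathcal{X}).
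\]
Assume that, for all $0<\epsilon\le r$, every ball of radius $r$ in $\mathcal{X}$ can be covered by $C(r/\epsilon)^d$ balls of radius $\epsilon$. This holds if the $\cZ_k$ are compact smooth submanifolds whose dimensions add up to $d$. Let $\pi$ be a probability measure on $\mathcal{X}$ whose marginals have no atoms and give no mass to periodic points.

The data form a finite set $\mathcal{D}$ within Hausdorff distance $\delta$ of $\mathcal{E}$. For typical $a,o\in\mathcal{E}$, we show that $\mathcal{E}\cap(a+o-\mathcal{E})$ consists of exactly $2^K$ points, obtained by taking each component from either $a$ or $o$. They are the vertices of a parallelepiped, and Algorithm~\ref{alg} reads off its edges in $O(|\mathcal{D}|^2)$ distance evaluations for fixed $K$.

\begin{algorithm}[ht]
\caption{Separation of a window $a$ relative to a reference window $o$}\label{alg}
\begin{enumerate}
\item Form $\mathcal{B}=\{b-o:\ b\in\mathcal{D},\ \dist(a+o-b,\mathcal{D})\le4\delta\}$.
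\item Choose a maximal $\sqrt\delta$-separated subset of $\mathcal{B}$, and discard its elements of norm at most $\sqrt\delta$. Call the result $\mathcal{V}$.
\item Return the elements of $\mathcal{V}$ at distance more than $\sqrt\delta$ from $\mathcal{V}+\mathcal{V}$.
\item Given outputs $\hat\psi$ and $\hat\psi'$ for two windows $a$ and $a'$, assign them to the same source if and only if $\dist(o+\hat\psi+\hat\psi',\mathcal{D})>\sqrt\delta$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:discrete}
In this setting, suppose that $Lp>2d$, and let $\beta>1/(Lp-2d)$. For generic $h$ and $\pi^{\otimes3}$-almost every $(x,x',y)$, there are $C,\delta_0>0$ with the following property. Let $\delta<\delta_0$, and let $a,a',o$ be within $\delta$ of $\Phi(x),\Phi(x'),\Phi(y)$, respectively. Then Algorithm~\ref{alg} returns exactly $K$ vectors for $a$, and in a suitable order they satisfy
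\[
\big|\hat\psi_k-\big(\Phi_k(x_k)-\Phi_k(y_k)\big)\big|\le C\delta\log^\beta(1/\delta).
\]
The same holds for $a'$, and step 4 matches the two lists correctly.
\end{theorem}
The proof is in Appendix~\ref{app:discrete}. The offsets $\Phi_k(y_k)$ depend only on the reference window. Suppose, for example, that $\pi$ gives mass at least $cr^d$ to every ball of radius $r\le1$, and that $\mathcal{D}$ consists of $N$ independent windows with errors of norm at most $\sigma$. A union bound over a net shows that $\delta=C'(\log N/N)^{1/d}+\sigma$ is admissible with probability at least $1-1/N$.

\section{Fetal ECG}\label{sec:ecg}
We model each heart by a wave-shape function \cite{wu}, with a rate and a morphology that change from beat to beat. Let $\I=\Z$ and $L=1$. Heart $k$ beats at random real times $\cdots<\tau_{k,0}\le0<\tau_{k,1}<\cdots$. The gaps are bounded above by a constant and below by an integer $p_k$. Beat $i$ has a random morphology $\eta_{k,i}$ in a compact Euclidean set of dimension $w_k$, which may be a single point. For $\tau_{k,i}\le t<\tau_{k,i+1}$, put
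\begin{equation}\label{eq:ecg}
\phi_k(t)=\frac{t-\tau_{k,i}}{\tau_{k,i+1}-\tau_{k,i}},\qquad z_k(t)=\big(\cos2\pi\phi_k(t),\,\sin2\pi\phi_k(t),\,\eta_{k,i}\big).
\end{equation}
The lead records $s=\sum_kh_k(z_k)$, and the wave shapes $h_k$ are unknown.

\begin{corollary}\label{cor:ecg}
Suppose that, for each heart, any finitely many beat times have a joint density, and any two consecutive samples lie in a common beat with positive probability. Suppose also that the sources \eqref{eq:ecg} are quasi-independent, and that
\[
\sum_{k=1}^K\frac{w_k+4}{p_k}<1 .
\]
Then, for generic wave shapes, the conclusions of Theorem~\ref{thm:main} and Corollary~\ref{cor:blind} hold. In particular, the lead and its law determine the number of hearts and each centered ECG signal.
\end{corollary}
The proof is in Appendix~\ref{app:examples}. At $1000$ Hz, with at most $240$ beats per minute, we may take $p_k=250$. For a mother and a fetus, the condition is then $w_1+w_2<242$. The two rates may be correlated, and their ranges may coincide. We do not claim that the constant $4$ is optimal.

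\section{Other related approaches}\label{sec:related}
Part (i) of Theorem~\ref{thm:main} belongs to the theory of almost sure embeddings. Without resets, it is close to the theorem of Bara\'nski, Gutman and \'Spiewak \cite{bgs}, who use the smaller Hausdorff dimension and allow some periodic points. Stotz, Riegler, Agustsson and B\"olcskei \cite{stotz} separate analog signals at a rate given by the Minkowski dimension, and Hegde and Baraniuk \cite{hegde} separate signals on incoherent manifolds. In these works the decoder knows the model. Chaotic signals have also been separated with the help of clean training data \cite{lu}. The main new statement here is part (ii).

The closest uniqueness theorem that we know is due to Lachapelle, Mahajan, Mitliagkas and Lacoste-Julien \cite{lachapelle}. They identify the blocks of an additive $C^2$ embedding, among embeddings with the same block sizes $d_k$. Their nonlinearity condition needs at least $\sum_k(d_k+d_k(d_k+1)/2)$ coordinates. For lag maps, Theorem~\ref{thm:main} needs only more than $\sum_kd_k$ coordinates. It uses no derivatives, and it compares the true model with arbitrary quasi-independent decompositions. On the other hand, their condition is explicit, and they allow latent supports that are not products. Spectral methods that factor product manifolds were developed in \cite{zhang} for one view and in \cite{yoffe} for two views.

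Adding two mixtures in order to learn to separate them is the idea of mixture invariant training \cite{wisdom}. Conditioning on a sum of independent copies also appears in the maximal correlation problem of \cite{dks}. The eigenspaces in \eqref{eq:R} are those of the Hoeffding decomposition \cite{hoeffding}. Theorem~\ref{thm:operator} shows that this decomposition, which is defined through the hidden sources, can be computed from the law of their sum.

Our results have several limitations. They are generic, and do not certify a prescribed waveform. Theorem~\ref{thm:main} concerns noiseless data and gives no modulus of continuity. Stability is proved only in the setting of Section~\ref{sec:discrete}, with constants that depend on $h$ and on the windows, and we report no experiments. A stable algorithm for stochastic sources in the full range $\rho<L$ remains to be found.

\appendix

\section{Auxiliary lemmas}\label{app:lemmas}
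We regard the states as points of the disjoint union $\cZ=\bigsqcup_k\cZ_k$, and $h$ as a function on $\cZ$. The first lemma is the standard covering argument of \cite{syc}.

\begin{lemma}\label{lem:cover}
Let $Y$ be a countable union of bounded Euclidean sets, each of dimension smaller than an integer $r$. For $y\in Y$, let $G_y:\cP\to\R^r$ be a surjective affine map, whose coefficients are Lipschitz in $y$ on each of these sets. Then, for almost every $q$, we have $G_y(q)\neq0$ for all $y\in Y$.
\end{lemma}
\begin{proof}
By taking countable unions, we may assume that $Y$ is one such set, that the $r$-th singular value of the linear part of $G_y$ is bounded below, and that $q$ lies in a fixed ball. Cover $Y$ by $O(\epsilon^{-r'})$ balls of radius $\epsilon$ with centers in $Y$, where $r'<r$. If $G_y(q)=0$, then $|G_{y_0}(q)|\le C\epsilon$ for some center $y_0$. For each center, such $q$ have measure $O(\epsilon^r)$. Let $\epsilon\to0$.
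\end{proof}

We check surjectivity as follows. Let $\nu_1,\dots,\nu_r$ be linearly independent signed measures on $\cZ$, which together charge at most $D+1$ points of each $\cZ_k$. Polynomials of degree $D$ can take arbitrary values at these points. Hence
\begin{equation}\label{eq:onto}
q\mapsto\Big(\int (h^0+q)\,d\nu_i\Big)_{i\le r}\quad\text{maps $\cP$ onto $\R^{Lr}$}.
\end{equation}
Linear independence holds if each $\nu_i$ has a \emph{private atom}, that is, an atom not charged by the others.

For Euclidean random vectors $y$ and $u$, we say that $y$ is \emph{tied} to $u$ on the event that its value is an atom of its conditional law given $u$.

\begin{lemma}\label{lem:ties}
\begin{enumerate}
\item[(a)] There are countably many Borel maps $f_i$ such that $y=f_i(u)$ for some $i$ whenever $y$ is tied to $u$.
\item[(b)] If $C$ is a Borel set of pairs with countable sections $C_u$, then $y$ is a.s.\ tied to $u$ on the event $y\in C_u$.
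\item[(c)] If $y$ and $y'$ are conditionally independent given $u$, then a.s.\ $y\ne y'$ on the event that $y$ is not tied to $u$.
\end{enumerate}
\end{lemma}
\begin{proof}
The pairs $(u,y)$ such that $y$ is an atom of the conditional law form a Borel set with countable sections. So (a) follows from the Lusin--Novikov theorem \cite[Theorem 18.10]{kechris}, which writes such a set as a countable union of Borel graphs. Parts (b) and (c) hold because the non-atomic part of the conditional law gives no mass to a countable set.
\end{proof}

We now fix the constants. Let $m\in\{1,2\}$ satisfy $m\rho<L$. We use $m=1$ for Theorem~\ref{thm:main} and $m=2$ for Theorem~\ref{thm:operator}. Choose integers $\ell$ and $n$, and define $\gamma$ and $D_0$, so that
\begin{equation}\label{eq:constants}
\gamma=\min\{L-m\rho,\ L\ell-m\rho(\ell+2\Lambda)\}>0,\qquad n\gamma>4L\ell,\qquad D_0=n^2\ell .
\end{equation}
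Write $W(t_0)=\I\cap[t_0-\ell,t_0+\ell]$. The next lemma finds a set of times at which the equations outnumber the unknowns.

\begin{lemma}\label{lem:cluster}
Consider a chart on $W\supset W(t_0)$ with $|B_j|\le\Lambda$ that satisfies \eqref{eq:rate} with $m\rho$ in place of $\rho$. Mark some parameters and some state positions $(k,t)$, so that each marked parameter $j$ has at most $2e_j$ unmarked states. Then there is a nonempty set $A$, contained in an interval of at most $\ell$ times of $W$, with the following properties.
\begin{enumerate}
\item[(a)] Either every $t\in A$ carries a marked state, or $A=\{t_0\}$.
\item[(b)] The set $J$ of marked parameters whose lifetimes meet $A$ satisfies $\dim\Theta_J\le L|A|-\gamma$.
\item[(c)] Any set $J'$ of parameters whose lifetimes meet $A$ satisfies $\dim\Theta_{J'}\le L\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
The lifetimes that meet an interval of at most $\ell$ points lie in an interval of $\ell+2\Lambda$ points. Any set $J'$ of the corresponding parameters therefore satisfies
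\begin{equation}\label{eq:long}
\kappa(J')\le m\rho(\ell+2\Lambda)\le L\ell-\gamma .
\end{equation}
This gives (c). If no marked lifetime contains $t_0$, take $A=\{t_0\}$, so that $J=\emptyset$.

Otherwise, let $A^*$ be the maximal interval containing $t_0$ that is covered by marked lifetimes. If $|A^*|\le\ell$, put $A_0=A^*$. If not, let $A_0\subset A^*$ be an interval of $\ell$ points containing $t_0$. In both cases $A_0\subset W(t_0)$. Let $J_0$ be the set of marked parameters whose lifetimes meet $A_0$. Then
\[
\kappa(J_0)\le L|A_0|-\gamma .
\]
In the first case this follows from \eqref{eq:rate}, since by maximality these lifetimes lie inside $A_0$. In the second case it is \eqref{eq:long}.

Let $A$ be the set of times in $A_0$ that carry a marked state. Every other time in $A_0$ carries an unmarked state of some $j\in J_0$, so $|A|\ge|A_0|-2\sum_{j\in J_0}e_j$. Since $J\subset J_0$, we obtain
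\[
0\le\dim\Theta_J\le\kappa(J_0)-2L\sum_{j\in J_0}e_j\le L|A|-\gamma .
\]
This proves (b), and shows that $A$ is nonempty.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
By a \emph{configuration} on $W$ we mean a family of states indexed by $[K]\times W$. To a configuration we assign the first chart whose image contains it, and the lexicographically smallest $\theta$ that produces it. These choices are Borel. The parameters of all other charts are set to zero.

\begin{proposition}\label{prop:tied}
For almost every $q$ the following holds. Let $W\supset W(t_0)$ be a window. Let $z$ be a random configuration on $W$ whose law is absolutely continuous with respect to $\mu_W$, and let $s$ be given by \eqref{eq:model}. If $s=u+v$ on $W$ with $u$ and $v$ independent, then a.s.\ every $z_k(t_0)$ is tied to $u$ or to $v$.
\end{proposition}
\begin{proof}
Call a state or a parameter \emph{loose} if it is tied neither to $u$ nor to $v$. If $e_j+1$ states of the parameter $j$ are tied to $u$, then $\theta_j$ lies in a countable set determined by $u$, by Lemma~\ref{lem:ties}(a) and Definition~\ref{def:rate}. This relation is Borel because $\Theta$ is compact. So $\theta_j$ is a.s.\ tied to $u$, by Lemma~\ref{lem:ties}(b). The same holds for $v$. Hence, a.s., a loose parameter $j$ has at most $2e_j$ states that are not loose.

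Suppose that the conclusion fails. Then there is an event $\mathcal{G}$ of positive probability, determined by $(u,v,z)$, on which:
\begin{itemize}
\item the chart, the set of loose parameters and the positions of the loose states are fixed;
\item some state at time $t_0$ is loose;
\item each parameter that is not loose equals a fixed Borel function of $u$ alone or of $v$ alone.
\end{itemize}
Mark the loose parameters and states, and take $A$ and $J$ from Lemma~\ref{lem:cluster}. In both alternatives of that lemma, every $t\in A$ carries a loose state. Divide the other parameters whose lifetimes meet $A$ into $J_u$ and $J_v$, according to the variable of which they are a function on $\mathcal{G}$.

\emph{The array.} Let $u_1,\dots,u_n,v_1,\dots,v_n$ be independent copies of $u$ and of $v$. Given these, draw the configurations $z^{ab}$, $a,b\le n$, independently from the conditional law of $z$ given $(u,v)=(u_a,v_b)$. Each cell $(u_a,v_b,z^{ab})$ has the law of $(u,v,z)$. With $g(u,v)=\mathbb{P}(\mathcal{G}\mid u,v)$, two applications of Jensen's inequality give
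\[
\mathbb{P}(\text{all cells lie in }\mathcal{G})=\E\prod_{a,b}g(u_a,v_b)\ge\Big(\E\prod_{a}g(u_a,v_1)\Big)^{n}\ge\mathbb{P}(\mathcal{G})^{n^2}>0 .
\]

Almost surely, a loose state of a cell differs from every other state in the array. Within the cell, this is (A1). Two cells in the same row are conditionally independent given $u_a$, so Lemma~\ref{lem:ties}(c) applies, and likewise for a column. Cells that share neither a row nor a column are independent, and their states have no atoms. Fix an outcome with this property in which all cells lie in $\mathcal{G}$.

\emph{The equations.} For $2\le a,b\le n$ and $t\in A$, put
\[
\nu^{ab}_t=\sum_{k}\Big(\delta_{z_k^{ab}(t)}-\delta_{z_k^{a1}(t)}-\delta_{z_k^{1b}(t)}+\delta_{z_k^{11}(t)}\Big).
\]
Since $\sum_kh_k(z^{ab}_k(t))=u_a(t)+v_b(t)$, we have
\begin{equation}\label{eq:grid}
\int h\,d\nu_t^{ab}=0 .
\end{equation}
A loose state of $z^{ab}$ at time $t$ is a private atom of $\nu_t^{ab}$. These measures charge at most $n^2\ell$ points of each $\cZ_k$. By \eqref{eq:onto}, the $(n-1)^2L|A|$ scalar equations \eqref{eq:grid} have full rank in $q$.

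\emph{The unknowns.} The states in \eqref{eq:grid} are Lipschitz functions of the parameters in $J\cup J_u\cup J_v$. Those in $J_u$ are constant along rows, and those in $J_v$ are constant along columns. So the system is specified by a point of
\[
\Theta_J^{\,n^2}\times\Theta_{J_u}^{\,n}\times\Theta_{J_v}^{\,n}.
\]
Let $Y$ be the set of points of this product for which the parameters of every cell lie in $\Theta_{J\cup J_u\cup J_v}$ and the system has full rank. By Lemma~\ref{lem:cluster} and \eqref{eq:constants},
\[
\dim Y\le n^2(L|A|-\gamma)+2nL\ell<n^2L|A|-2nL\ell\le(n-1)^2L|A| .
\]
By Lemma~\ref{lem:cover}, $q$ belongs to a null set. This null set depends only on $h^0$, the chart and the finite sets $A,J,J_u,J_v$, and not on $u$ or $v$. There are countably many such choices, and we exclude all of the corresponding null sets.
\end{proof}

The next proposition says that a linear identity between typical recordings can hold only if the states cancel. Its use of Fubini's theorem follows \cite{bgs}.

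\begin{proposition}\label{prop:cancel}
For almost every $q$ the following holds. Let $W=W(t_0)$. Let $x,y,w^1,\dots,w^m$ be random configurations on $W$, such that the laws of $(x,y)$ and of $w=(w^1,\dots,w^m)$ are absolutely continuous with respect to $\mu_W^{\otimes2}$ and $\mu_W^{\otimes m}$, respectively. For deterministic sets $U_t,V_t\subset[K]$, put
\[
\nu_t=\sum_{i=1}^m\sum_{k=1}^K\delta_{w_k^i(t)}-\sum_{k\in U_t}\delta_{x_k(t)}-\sum_{k\in V_t}\delta_{y_k(t)} .
\]
If $\int h\,d\nu_t$ is a.s.\ constant for each $t\in W$, then $\nu_{t_0}=0$ a.s.
\end{proposition}
\begin{proof}
Using products of charts, regard $w$ as a family of $mK$ sources with dimension rate at most $m\rho$. By (A1), its states are a.s.\ distinct points of $\cZ$. Let $S(x,y)$ be the finite set of all states of $x$ and $y$. Mark the states of $w$ that lie outside $S(x,y)$, and mark each parameter $j$ that has at most $e_j$ unmarked states. By Definition~\ref{def:rate}, an unmarked parameter lies in a countable set that depends only on the chart and on $(x,y)$.

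Suppose that $\nu_{t_0}\ne0$ with positive probability. Condition on an event of positive probability on which $\nu_{t_0}\neq0$ and the chart and the marks are fixed. This preserves the hypotheses. Take $A$ and $J$ from Lemma~\ref{lem:cluster}.

Take $n$ independent copies of $(x,y,w)$, with measures $\nu_t^a$, $a\le n$. States in different copies are a.s.\ distinct, since their laws have no atoms. Hence each member of the family $\{\nu^a_t: a\le n,\ t\in A\}$ has a private atom. If every $t\in A$ carries a marked state, we use that state. If $A=\{t_0\}$, we use any atom of $\nu^a_{t_0}$. The family charges at most $4n\ell\le D_0$ points of each $\cZ_k$. By hypothesis,
\begin{equation}\label{eq:copies}
\int h\,d(\nu_t^a-\nu_t^1)=0,\qquad 2\le a\le n,\quad t\in A,
\end{equation}
and by \eqref{eq:onto} these $(n-1)L|A|$ scalar equations have full rank in $q$.

Let $\omega$ denote the $n$ copies of $(x,y)$. Let $\mathcal{N}$ be the set of pairs $(q,\omega)$ for which there exist $n$ points of $\Theta$ that produce the given marks, make the $\nu_t^a$ linearly independent, and solve \eqref{eq:copies}. These conditions are finite combinations of equalities and non-equalities between continuous functions, so $\mathcal{N}$ is $\sigma$-compact. For fixed $\omega$, the unmarked parameters have countably many possible values. The parameters whose lifetimes meet $A$, in all $n$ copies, therefore range over a countable union of sets of dimension at most
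\[
n\dim\Theta_J\le nL|A|-n\gamma<(n-1)L|A| .
\]
By Lemma~\ref{lem:cover}, the section of $\mathcal{N}$ over each $\omega$ is null. By Fubini's theorem, for almost every $q$ the section over $q$ is $\mu_W^{\otimes2n}$-null. This holds simultaneously for the countably many choices of $t_0$, chart, marks and sets $U_t,V_t$. But our random $\omega$ lies in the section over $q$ a.s., and its law is absolutely continuous with respect to $\mu_W^{\otimes2n}$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $m=1$, and let $q$ satisfy Propositions~\ref{prop:tied} and~\ref{prop:cancel}. We first treat a decomposition $s=u+v$ into two quasi-independent sequences. Fix $t_0$, let $W=W(t_0)$, and restrict $u,v,z$ to $W'=\I\cap[t_0-2\ell,t_0+2\ell]$. After an equivalent change of measure, $u$ and $v$ are independent. The law of $z$ remains equivalent to $\mu_{W'}$, and almost sure statements are unaffected.

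\emph{Step 1: countably many regroupings.} Apply Proposition~\ref{prop:tied} on $W'$ at every $t\in W$. By Lemma~\ref{lem:ties}(a), there is a countable partition into events, on each of which
\[
z_k(t)=f_{k,t}(u)\quad(k\in I_t),\qquad z_k(t)=g_{k,t}(v)\quad(k\notin I_t),\qquad t\in W,
\]
for fixed sets $I_t\subset[K]$ and fixed Borel maps into $\cZ_k$. On such an event,
\[
u(t)-\sum_{k\in I_t}h_k(f_{k,t}(u))=\sum_{k\notin I_t}h_k(g_{k,t}(v))-v(t).
\]
The two sides are independent random vectors, so a.s.\ they can agree only at one of their countably many common atoms. After refining the partition, we have on each of its events
\begin{equation}\label{eq:local}
u(t)=c(t)+\sum_{k\in I_t}s_k(t),\qquad v(t)=-c(t)+\sum_{k\notin I_t}s_k(t),\qquad t\in W,
\end{equation}
where $I_t$ and $c(t)$ depend only on the event.

\emph{Step 2: only one regrouping occurs.} Let $(u,v,x)$ and $(u',v',y)$ be independent copies of $(u,v,z)$. The pair $(u,v')$ has the law of $(u,v)$. Using fresh randomness, draw $w$ from the conditional law of $z$ given that the summands are $u$ and $v'$. Then $w$ has the law of $z$, and $\sum_kh_k(w_k(t))=u(t)+v'(t)$.

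Condition on the first copy lying in one event of the partition, with data $(I_t,c)$, and on the second copy lying in one with data $(I_t',c')$. The two events are arbitrary events of the partition of positive probability, possibly equal. By \eqref{eq:local},
\[
\sum_kh_k(w_k(t))-\sum_{k\in I_t}h_k(x_k(t))-\sum_{k\notin I'_t}h_k(y_k(t))=c(t)-c'(t),\qquad t\in W .
\]
The conditioned laws are absolutely continuous, so Proposition~\ref{prop:cancel} gives
\begin{equation}\label{eq:formal}
\sum_k\delta_{w_k(t_0)}=\sum_{k\in I_{t_0}}\delta_{x_k(t_0)}+\sum_{k\notin I'_{t_0}}\delta_{y_k(t_0)} .
\end{equation}
Comparing the masses of each $\cZ_k$, we get $I_{t_0}=I'_{t_0}$. Integrating $h$, we get $c(t_0)=c'(t_0)$. Thus \eqref{eq:local} holds a.s.\ at time $t_0$ with a deterministic set and a deterministic offset.

Moreover, by \eqref{eq:formal}, $w_k(t_0)=x_k(t_0)$ for $k\in I_{t_0}$ on every pair of events, and hence a.s.\ without conditioning. These two variables are conditionally independent given $u$, so both are functions of $u$. Therefore $z_k(t_0)$ is a Borel function of $u|_{W'}$ for $k\in I_{t_0}$. In the same way, it is a Borel function of $v|_{W'}$ for $k\notin I_{t_0}$. For $u=s$ and $v=0$, the second alternative is excluded by (A1). This proves (i).

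\emph{Step 3: the regrouping does not depend on time.} Return to the original measure, and let $I_t$ be the deterministic set obtained in Step 2 for $t_0=t$. Fix $k$. The restrictions of $z_k$ to $\{t:k\in I_t\}$ and to its complement are quasi-independent, because on any window they are functions of a window of $u$ and of a window of $v$. By (A2), one of these sets is empty. So $I_t$ does not depend on $t$.

\emph{Step 4: more summands.} Apply the above with $u=u_i$ and $v=s-u_i$. This gives sets $I_i$ and offsets $c_i$ that satisfy \eqref{eq:regroup} and the last assertion of (ii). It remains to show that these sets partition $[K]$. Change the measure so that $u_1,\dots,u_M$ are independent on $W'$. If $k$ belongs to two of the sets, then $z_k(t_0)$ is a function of each of two independent variables. If $k$ belongs to none, then for every $i$ it is a function of $(u_j)_{j\neq i}$. In both cases it is a.s.\ constant, which contradicts (A1).
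\end{proof}

\section{Proof of Proposition~\ref{prop:examples} and Corollary~\ref{cor:ecg}}\label{app:examples}
\begin{proof}[Proof of Proposition~\ref{prop:examples}]
(a) Subdivide the intervals of source $k$ so that their lengths lie in $[p_k,2p_k)$. There are finitely many possibilities for the intervals that meet $W$, and each gives a chart. Its parameters are the first states of these intervals, its lifetimes are the intervals, and $\Theta$ is the corresponding product of the sets $\cZ_k$. Each $F_{k,t}$ is an iterate of $T_k$, which is countable-to-one, so $e_j=0$. An interval $A$ contains at most $|A|/p_k$ lifetimes of source $k$. Since $\dim$ is subadditive on products, \eqref{eq:rate} follows.

(b) There is $C$ such that $\sum_k\dim\mathcal{Y}_{k,i}\le\rho i+C$ for all $i$. Let $b\ge C/\rho$. As parameters take the values $\xi_k(i)$ that occur in $z|_W$, with lifetimes $[i,i+b]$ and with zero defect. Let $\Theta$ consist of the sequences all of whose blocks lie in the respective sets $\mathcal{Y}_{k,i}$. If any lifetimes lie in $A$, then the corresponding parameters form, for each source, a block of one common length $i\le|A|-b$. Their value of $\kappa$ is at most $\rho(|A|-b)+C\le\rho|A|$.
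\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ecg}]
The rate condition forces $p_k\ge5$. Use one chart for each possible arrangement of the beats that meet $W$, where we record only which samples each beat contains. A beat containing the samples $a,\dots,b$ has lifetime $[a,b]$, of at least $p_k$ points. Its parameter is $(\tau_{k,i},\tau_{k,i+1},\eta_{k,i})$, with the first two entries in $[a-1,a]\times[b,b+1]$. This parameter has dimension at most $w_k+2$, and the states are Lipschitz functions of it. The phase is affine in $t$, so two states determine the parameter up to finitely many choices. Thus $e_j=1$, and the dimension rate is at most $\sum_k(w_k+4)/p_k<1$.

If $t$ lies in beat $i$, then a.s.\ $\tau_{k,i}<t$, and $\phi_k(t)$ is strictly monotone in $\tau_{k,i+1}$. The phases in earlier beats do not involve $\tau_{k,i+1}$. Since the beat times have joint densities, $\phi_k(t)$ has no atoms and a.s.\ differs from those phases. Phases within one beat are distinct. This proves (A1).

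Any partition of $\Z$ into two nonempty sets separates some consecutive times $t,t+1$. With positive probability, one beat contains these times and a fixed third adjacent time. Two of the three times lie in one part, and the remaining time lies in the other. The states at the former two times then determine the state at the latter up to finitely many choices. By (A1), this relation has probability zero under the product of the laws of the two restrictions. This proves (A2).
\end{proof}

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}
Let $\cZ_k$ be a smoothly embedded torus of dimension $d_k$, and let $T_k$ be a translation of infinite order. Reset source $k$ every $p_k$ steps to an independent uniform state, with the offset of the reset times uniform modulo $p_k$. Take the sources to be independent. They are stationary and satisfy (A1). They satisfy (A2) because $z_k(t+1)=T_kz_k(t)$ with positive probability.

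With positive probability all offsets are zero. On this event, put $p=\prod_kp_k$. The states on $[0,p)$ are parametrized by a uniform point of a torus $\mathcal{T}$ of dimension $p\sum_kd_k/p_k\ge pL$, which is independent of the states at other times. The samples on $[0,p)$ are given by a smooth map $\Psi:\mathcal{T}\to\R^{pL}$. If $z$ were a.s.\ a function of $s$, then by fixing the other states we would find a set $\mathcal{T}_0\subset\mathcal{T}$ of full measure on which $\Psi$ is injective.

Suppose that the maximal rank of $d\Psi$ is smaller than $\dim\mathcal{T}$. On some open set, $\Psi$ is then a coordinate projection in suitable coordinates, with fibers of positive dimension. By Fubini's theorem, some fiber contains two points of $\mathcal{T}_0$.

Otherwise, $\dim\mathcal{T}=pL$ and $\Psi(\mathcal{T})$ has interior points. By Sard's theorem, and since $\Psi$ maps null sets to null sets, the image contains a regular value all of whose preimages lie in $\mathcal{T}_0$. As $\mathcal{T}$ is compact, $\Psi$ is not onto, so its degree modulo $2$ is zero \cite{milnor}. This value therefore has at least two preimages. Both cases contradict injectivity.

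Finally, if $d_k<Lp_k$, then Theorem~\ref{thm:main}(i), applied to source $k$ alone, shows that $z_k$ is a function of $s_k$ for generic $h_k$. If every $s_k$ were a function of $s$, then $z$ would be one as well. \qed

\section{Proof of Theorem~\ref{thm:operator}}\label{app:operator}
The identification of the spaces follows from Theorem~\ref{thm:main}(i) and independence. Let $x,y$ be independent copies of $z$, with recordings $s,s'$. Let $(w^1,w^2)$ be a conditionally independent copy of $(x,y)$ given $s+s'$. Apply Proposition~\ref{prop:cancel} at every time, with $m=2$ and $U_t=V_t=[K]$. Almost surely,
\[
\{w^1_k(t),w_k^2(t)\}=\{x_k(t),y_k(t)\}\qquad\text{for all $k$ and $t$}.
\]
The pairs $(x_k(t),y_k(t+1))$ and $(y_k(t),x_k(t+1))$ are distributed according to the product of the marginals. The pair $(w^1_k(t),w^1_k(t+1))$ has a law singular to this product, so it a.s.\ differs from both. Hence the matching cannot switch from one time to the next, and $\{w_k^1,w^2_k\}=\{x_k,y_k\}$ as whole sequences.

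The group $(\Z/2\Z)^K$ acts on pairs $(x,y)$ by exchanging $x_k$ and $y_k$. We have shown that the conditional law of $(x,y)$ given $s+s'$ is carried by one orbit. The action preserves both $s+s'$ and the law of $(x,y)$, so the conditional law is uniform on that orbit. Thus
\[
Qf(s+s')=2^{-K}\sum_{I\subset[K]}f(x_I,y_{[K]\setminus I}).
\]
Integrating over $y$ gives \eqref{eq:R}.

On the tensor product of $L_0^2(\mu_k)$ for $k\in I$ and of the constants for $k\notin I$, the operator $R$ equals $2^{-|I|}$. These subspaces are nonzero by (A1), and $L^2(\lambda)$ is their orthogonal sum. This gives (i) and (iii). If $f=\sum_kf_k\in\mathcal{H}$ is bounded, then so are the $f_k$. The component of $f^2$ orthogonal to $\mathcal{H}$ and to the constants is $2\sum_{k<l}f_kf_l$. Its squared norm is $4\sum_{k<l}\|f_k\|^2\|f_l\|^2$, which gives (ii).

For finite $\I$, let $b_\epsilon=s+s'+\epsilon\zeta$, where $\zeta$ is an independent standard Gaussian vector. Then $Q_\epsilon f(b_\epsilon)=\E[Qf(b_0)\mid b_\epsilon]$ and $P_\epsilon g(s)=\E[g(b_\epsilon)\mid s]$. For bounded continuous $g$,
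\[
\big\|\E[g(b_0)\mid b_\epsilon]-g(b_0)\big\|_2\le\|g(b_\epsilon)-g(b_0)\|_2\to0 .
\]
By density, the left side also tends to zero for $g=Qf$. Conditioning on $s$ yields $P_\epsilon Q_\epsilon f\to Rf$. \qed

\section{Proof of Theorem~\ref{thm:discrete}}\label{app:discrete}
Take $D\ge8p$, and use maximum metrics on products. For almost every triple and for each $k$, the points $x_k,x_k',y_k$ lie on three distinct infinite orbits of $T_k$. Fix such a triple. Put $\psi_k=\Phi_k(x_k)-\Phi_k(y_k)$ and $\psi'_k=\Phi_k(x'_k)-\Phi_k(y_k)$. Let $\Sigma\subset\mathcal{X}^2$ consist of the $2^K$ pairs obtained from $(x,y)$ by exchanging coordinates, and put
\[
G(w,w')=\Phi(x)+\Phi(y)-\Phi(w)-\Phi(w').
\]
We show that, for almost every $q$:
\begin{enumerate}
\item[(1)] The $\psi_k$ satisfy no nontrivial integer linear relation.
\item[(2)] $\Phi(y)+\psi_k+\psi'_l\in\mathcal{E}$ if and only if $k\neq l$.
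\item[(3)] There is $C$ such that, for all small $\epsilon$, $|G(w,w')|\le\epsilon$ implies $\dist((w,w'),\Sigma)\le C\epsilon\log^\beta(1/\epsilon)$.
\end{enumerate}
The same then holds with $x$ and $x'$ exchanged. By Fubini's theorem, for almost every $q$ these properties hold for almost every triple.

Suppose that a finitely supported signed measure $\nu$ on $\cZ_k$ has an atom on an infinite orbit. Then its images under $T_k^t$, $0\le t<p$, are linearly independent, as one sees by following its last atom along that orbit. We combine this observation with \eqref{eq:onto}. For $\nu=\delta_{x_k}-\delta_{y_k}$, it shows that each integer relation confines $q$ to a proper affine subspace. This proves (1).

In (2), membership for $k\ne l$ is clear. For $k=l$, the contribution of source $k$ to $\Phi(y)+\psi_k+\psi_k'-\Phi(w)$ comes from the measure $\delta_{x_k}+\delta_{x_k'}-\delta_{y_k}-\delta_{w_k}$, which has an atom at $y_k$. Since $\dim\mathcal{X}\le d<Lp$, Lemma~\ref{lem:cover} proves (2).

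For (3), let $\varsigma(w,w')$ be the $Lp$-th singular value of the linear part of $q\mapsto G(w,w')$. We claim that
\begin{equation}\label{eq:singular}
\varsigma(w,w')\ge c\,\dist((w,w'),\Sigma).
\end{equation}
Outside $\Sigma$, for some $k$ the measure $\delta_{x_k}+\delta_{y_k}-\delta_{w_k}-\delta_{w'_k}$ has an atom at $x_k$ or at $y_k$. Hence $\varsigma>0$ there. By continuity and compactness, it suffices to consider a small distance $r>0$ from $\Sigma$. By symmetry, we may assume that $|w_k-x_k|=r$ and $|w_k'-y_k|\le r$ for some $k$. For $t\in\I$, let $\mathbf{n}_t$ be the unit vector in the direction of $T_k^tx_k-T_k^tw_k$, and define
\[
\chi_t(\xi)=\langle\xi-T_k^tw_k,\mathbf{n}_t\rangle\prod_{\zeta}\frac{|\xi-\zeta|^2}{|T_k^tx_k-\zeta|^2}.
\]
Here $\zeta$ runs over the $4p-2$ entries of the trajectories of $x_k,y_k,w_k,w'_k$ on $\I$ other than $T_k^tx_k$ and $T^t_kw_k$. For small $r$ they stay away from $T_k^tx_k$, so $\chi_t$ has bounded coefficients. Its degree is less than $8p$. Adding $\chi_t$ to one channel of $q_k$ changes exactly one coordinate of $G$, by $|T_k^tx_k-T_k^tw_k|\ge cr$. The linear part therefore has a right inverse of norm $O(1/r)$, which proves \eqref{eq:singular}.

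Restrict $q$ to a ball, and let $r\ge\epsilon$. The shell $r\le\dist(\cdot,\Sigma)<2r$ is covered by $O((r/\epsilon)^{2d})$ balls of radius $\epsilon$ with centers in the shell. By \eqref{eq:singular}, at each center the condition $|G|\le C\epsilon$ holds for a set of $q$ of measure $O((\epsilon/r)^{Lp})$. Take $\epsilon=2^{-i}$, and sum over $r=2^ji^\beta\epsilon$, $j\ge0$. The set of $q$ for which $|G|\le\epsilon$ at some point at distance at least $i^\beta\epsilon$ from $\Sigma$ has measure $O(i^{-\beta(Lp-2d)})$. This is summable in $i$, and the Borel--Cantelli lemma gives (3).

We now follow the algorithm. Write $\psi_I=\sum_{k\in I}\psi_k$. If $b-o\in\mathcal{B}$, then there are $w,w'$ with $|b-\Phi(w)|\le\delta$ and $|G(w,w')|\le8\delta$. By (3), $b-o$ is within $\eta=C\delta\log^\beta(1/\delta)$ of some $\psi_I$. Conversely, given $I$, choose data points within $\delta$ of $\Phi(y)+\psi_I$ and of $\Phi(x)-\psi_I$, both of which lie in $\mathcal{E}$. They show that $\mathcal{B}$ has a point within $2\delta$ of $\psi_I$.

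By (1), the $\psi_I$ are distinct. Since $\eta=o(\sqrt\delta)$, for small $\delta$ the set $\mathcal{V}$ has exactly one point near each $\psi_I$ with $I\neq\emptyset$, and no other points. Again by (1), $\psi_I=\psi_{I'}+\psi_{I''}$ if and only if $I$ is the disjoint union of $I'$ and $I''$. So step 3 keeps exactly the points that correspond to singletons. Finally, by (2) and the compactness of $\mathcal{E}$, the distance in step 4 is $O(\eta)$ for different sources, and is bounded below by a positive constant for equal sources. \qed

\end{document}
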